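# Inductive Inference with Unreliable Additional Information

Claude

*Autonomous unpublished manuscript*

A machine is to identify a language in the limit from positive examples and a sequence of putative grammars for the complement. Fulk compared a few guarantees that might come with such a sequence. We ask what an *arbitrary* guarantee can be worth, and we answer this for every guarantee that a finite automaton can express about which grammars have how many errors. Each is equivalent to a single incomplete grammar together with an incomplete list of negative examples, subject to bounds on the omissions that can be computed from the automaton. If the guarantee speaks only of which grammars are exactly right, there are just three possibilities: it is worth nothing, it is worth an informant, or it is worth one correct grammar. The same classification holds for every Borel guarantee relative to all sufficiently strong oracles.

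## 1. INTRODUCTION

A programmer has been hired to write a grammar for a language. The employer shows examples of the language and keeps passing along grammars that are supposed to generate its complement. How much these grammars help depends on what the employer can promise. Perhaps two thirds of them are right. Perhaps they come from two departments, one of which will settle on a right one. Perhaps none has more than ten errors and almost all have at most three. It would seem that each such promise needs a theory of its own.

We show that one theory suffices. For a large class of promises, the employer might as well hand over one grammar and one list of negative examples, both free of false entries, with bounds on how much each leaves out (Theorem 1). The bounds are found by solving finitely many infinite games. Conversely, every system of bounds arises from some promise (Theorem 2). In the examples above, the first promise is worth an informant and the second is worth nothing. On indexed families, the third is worth one grammar with six errors.

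Freivalds and Wiehagen [FW79] studied learning with one correct grammar for the complement. Fulk [Ful02], whose setting we use, showed that the usefulness of such a grammar drops with each additional error. He also showed that a sequence of eventually correct grammars is less useful than a convergent one. Other work treats grammars for dense subsets [JS91], bounds on grammar size [JS93], partial negative data [BCJ95], and inaccurate examples from one or several sources [FJ96, BJS97]. More recent work attaches traces to the examples [CKP26]. These papers study particular kinds of information. We know of no earlier classification of the promises themselves.

Two ideas in our proof come from elsewhere. The self-referential grammars in the first half of Theorem 1 adapt a construction of Hoyrup and Rojas [HR15], who compared access to a program with access to its output. Our games are modeled on those used for Hurewicz-type separation theorems [Kec95, Section 21.F].

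## 2. MATHEMATICAL PRELIMINARIES

Our notation mostly follows [Ful02]. $N$ is the set of natural numbers, $\varphi$ is an acceptable programming system, and $W_i$ is the domain of $\varphi_i$. We call $i$ a *grammar* for $W_i$ and write $W_{i,t}$ for the finite part of $W_i$ enumerated in $t$ steps. $\bar L$ is the complement of $L$, $\chi_L$ is its characteristic function, and $\Delta$ is symmetric difference.

Only recursive languages have grammars both for themselves and for their complements. We therefore assume throughout that *all classes to be learned consist of recursive languages*. An *indexed family* is a class $\{L_0,L_1,\dots\}$ for which "$x\in L_i$" is decidable.

On $N\cup\{\infty\}$, let $k\mathbin{\dot-}a$ be $0$ if $a\ge k$ and $k-a$ otherwise. In particular $\infty\mathbin{\dot-}\infty=0$. Let $[x]_n$ be $x$ if $x\le n$ and $\infty$ otherwise, and let $E_n=\{0,\dots,n,\infty\}$. Pairs and sequences are ordered coordinatewise.

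A *text* for $L$ is an infinite sequence $T$ over $N\cup\{\#\}$ whose set of numerical entries, $\mathrm{content}(T)$, equals $L$. Its first $t$ entries form $T[t]$. Machines are total and recursive. A machine with several input sequences reads them at the same pace.[^1] It *identifies* $L$ on an input if its conjectures converge to a single grammar for $L$.

[^1]: The definition printed in [Ful02] takes an iterated limit. We use the convention needed in the proof of Theorem 1 there.

DEFINITION 1 [Gol67]. $\mathscr L\in\mathbf{TxtEx}$ iff some machine identifies each $L\in\mathscr L$ on every text for $L$. $\mathbf{InfEx}$ is defined likewise, with a text for $\bar L$ as a second input.

Under our convention, $\mathbf{InfEx}$ is the class called $\mathbf{ExGen}_{0,1}$ in [Ful02].

DEFINITION 2 [Ful02]. For $\mathbf{C}^m\mathbf{TxtEx}$, the second input is any sequence of grammars converging to some $g$ with $\mathrm{card}(W_g\Delta\bar L)\le m$. We write $\mathbf{CTxtEx}$ when $m=0$. For $\mathbf{CSTxtEx}$, it is any sequence almost all of whose terms are grammars for $\bar L$.

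We use the locking lemma of [BB75]. If a machine converges on every text for $L$, then some finite sequence of data from $L$ has no extension by data from $L$ on which the conjecture changes. The same holds for pairs of texts for $L$ and $\bar L$.

Most of our machines work *by elimination*. We specify countably many *candidates*, each with a conjecture computable from the input. We also specify when a candidate is *refuted*, by a condition that is uniformly r.e. in the input. The machine follows the first candidate not yet seen to be refuted. It succeeds provided that some candidate is never refuted and that every such candidate has a correct conjecture.

### 2.1. Learning with a Promise

The employer supplies a sequence $G$ of grammars and a sequence $Y$ of *remarks* from an alphabet $\Sigma\subseteq N$. A remark might say, for instance, "this grammar replaces the previous one."

DEFINITION 3. A *promise of precision $n$* is a nonempty set $P\subseteq\Sigma^N\times E_n^N$ such that $(Y,e)\in P$ and $e'\le e$ imply $(Y,e')\in P$. The pair $(Y,G)$ *keeps $P$ for $L$* iff $(Y,e)\in P$, where
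$$e(i)=[\mathrm{card}(W_{G(i)}\Delta\bar L)]_n .$$
$\mathscr L\in P\text{-}\mathbf{TxtEx}$ iff some machine identifies each $L\in\mathscr L$ on every $(T,Y,G)$ such that $T$ is a text for $L$ and $(Y,G)$ keeps $P$ for $L$. We call $P\text{-}\mathbf{TxtEx}$ the *value* of $P$.

A promise is *finite-state* if $\Sigma$ is finite and $P$ is accepted by a Büchi automaton. Fulk's criteria are values of finite-state promises. For $\mathbf{CSTxtEx}$, promise that $e(i)=0$ for almost all $i$. For $\mathbf C^n\mathbf{TxtEx}$, promise that $Y$ has a last $1$ and that $e\le n$ at that position.

Our normal form uses a much simpler kind of information.

DEFINITION 4. A *brief* for $L$ is a pair $(g,U)$, consisting of a grammar and a text, such that $W_g\subseteq\mathrm{content}(U)\subseteq\bar L$. For $k\le m\le\infty$, the brief is *within* $(m,k)$ iff
$$\mathrm{card}(\bar L-W_g)\le m\quad\text{and}\quad\mathrm{card}(\bar L-\mathrm{content}(U))\le k .$$
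For a set $D$ of such pairs, $\mathscr L\in\mathbf B^D$ iff some machine identifies each $L\in\mathscr L$ on every text for $L$ together with every brief for $L$ that is within some pair of $D$. We write $\mathbf B^{m,k}$ for $\mathbf B^{\{(m,k)\}}$.

For finite $m$ we have
$$\mathbf B^{\infty,\infty}=\mathbf{TxtEx},\qquad \mathbf B^{\infty,0}=\mathbf{InfEx},\qquad \mathbf B^{m,m}=\mathbf C^m\mathbf{TxtEx}.\tag{1}$$
Only the inclusion of $\mathbf B^{m,m}$ in $\mathbf C^m\mathbf{TxtEx}$ needs comment. At time $t$, delete the finite set $W_{G(t),t}\cap\mathrm{content}(T[t])$ from the grammar $G(t)$. The resulting grammars converge. Their limit, together with a text for the set it generates, is a brief within $(m,m)$.

Let $Q_n=\{(m,k)\in E_n\times E_{2n}\mid k\le m\}$. A *tolerance* of precision $n$ is a nonempty downward closed subset of $Q_n$. Write ${\downarrow}d$ for the tolerance consisting of all pairs $\le d$.

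DEFINITION 5. Let $P$ be a promise and $D$ a tolerance, both of precision $n$. The game $\Gamma(P,D)$ has rounds $i=0,1,\dots$. In each round the programmer either passes or *challenges* by naming a pair in $D$. A challenge is compulsory in round $0$. The employer then answers with $Y(i)\in\Sigma$ and $a(i)\in E_n$. For $d=(m,k)$ put
$$a^{b,d}(i)=\begin{cases}[m+a(i)]_n&\text{if } i<b,\\ [k\mathbin{\dot-}a(i)]_n&\text{if } i\ge b.\end{cases}$$
The employer wins iff either

- there are infinitely many challenges and $(Y,a)\in P$, or
- the last challenge names $d$ in round $b$, and $(Y,a^{b,d})\in P$.

$\mathscr D(P)$ is the set of tolerances $D$ for which the employer has a winning strategy. $P$ is *effective* iff in each game $\Gamma(P,D)$ one of the players has a recursive winning strategy.

Intuitively, the employer tries to keep two readings of the same advice open. On the first, the $i$th grammar lists all of $\bar L$ and also $a(i)$ members of $L$. On the second, the target is smaller than $L$. The grammars given before round $b$ then miss $m$ negative examples, and the later ones spend their $a(i)$ extra elements on $k$ disputed examples.

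Always $\{(0,0)\}\in\mathscr D(P)$, since the employer can play a fixed $(Y,0)\in P$. Because $k\le m$ for pairs in $Q_n$, we also have
$$b'\le b\ \text{ and }\ d'\le d\quad\Longrightarrow\quad a^{b',d'}\le a^{b,d}.\tag{2}$$

## 3. RESULTS

THEOREM 1. (a) *If the employer has a recursive winning strategy in $\Gamma(P,D)$, then $P\text{-}\mathbf{TxtEx}\subseteq\mathbf B^D$.*

(b) *If $P$ is effective, then*
$$P\text{-}\mathbf{TxtEx}=\bigcap_{D\in\mathscr D(P)}\mathbf B^D .$$

*Proof.* (a) Fix the strategy, and let $\mathbf M$ witness $\mathscr L\in P\text{-}\mathbf{TxtEx}$. We are given a text $T$ for some $L\in\mathscr L$ and a brief $(g,U)$ within some pair of $D$. We identify $L$ by elimination.

A *script* is a finite or infinite sequence of triples $(c_i,x_i,j_i)$. Here $c_i$ is a legal move of the programmer in round $i$, $x_i\in N\cup\{\#\}$ is an example, and $j_i$ is a grammar. The strategy answers the moves with $Y(i)$ and $a(i)$. Let $G(i)$ be a grammar for $W_g\cup W_{j_i}$, computed from $g$ and $j_i$. For a finite script $\alpha$, let $\mathbf M(\alpha)$ be the conjecture of $\mathbf M$ on these examples, remarks $Y(i)$, and grammars $G(i)$.

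A *probe* of a pair $(\alpha,j)$ is a triple $(d,Z,q)$ with $d=(m,k)\in D$ and $q\in N$. If $k$ is finite, $Z$ is a set of at most $k$ numbers. If $k=\infty$, then $Z=N$. For finite $r$, let $Z_r$ consist of the $\min(r,\mathrm{card}(Z))$ least elements of $Z$.

By the multiple recursion theorem with parameters, we assign to each probe grammars $p_r$, $r\in E_n$, which behave as follows. Let $b=|\alpha|$. For a binary string $\rho$, put $\rho^v=\{x<|\rho|\mid\rho(x)=v\}$. Let $\alpha*\rho$ extend $\alpha$ by $|\rho|$ rounds, in which the programmer names $d$ in round $b$ and passes afterwards. In round $b+x$ the example is $x$ if $\rho(x)=1$ and $\#$ otherwise, and $j_{b+x}=p_{a(b+x)}$. This is well defined, since $a$ depends only on the programmer's moves.

*Stage $s$.* Compute $\rho=\varphi_q(0)\cdots\varphi_q(s-1)$, stalling forever unless this is a binary string. Let $p_\infty$ enumerate $\rho^0$. For finite $r$, let $p_r$ enumerate $(\rho^0-Z)\cup Z_r$. If $\mathbf M(\alpha*\rho)=\mathbf M(\alpha)$, go to stage $s+1$. Otherwise the probe *fires at* $\rho$: every $p_r$ enumerates $W_j$, and there are no further stages.

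The candidates are the triples $(\alpha,j,t)$, with conjecture $\mathbf M(\alpha)$. A candidate is refuted if one of the following holds.

(A1) Some numerical example of $\alpha$ lies outside $\mathrm{content}(T[t])$, or $\mathrm{card}(W_{G(i)}\cap L)>a(i)$ for some $i<|\alpha|$.

(A2) Some probe $(d,Z,q)$ of $(\alpha,j)$ fires at a string $\rho$ with $\rho^1\subseteq L$ and $\rho^0-Z\subseteq\mathrm{content}(U)$.

Both conditions are r.e. in the input.

CLAIM 1. *If $(\alpha,j,t)$ is not refuted, then $\mathbf M(\alpha)$ is a grammar for $L$.*

*Proof.* Let the brief be within $d=(m,k)\in D$. Take $Z=\bar L-\mathrm{content}(U)$ if $k$ is finite and $Z=N$ otherwise. Take $q$ with $\varphi_q=\chi_L$. Every initial segment of $\chi_L$ satisfies the two inclusions in (A2), so this probe never fires. Hence the scripts $\alpha*\rho$, for $\rho$ an initial segment of $\chi_L$, form an infinite script. Its examples are a text for $L$, and on it $\mathbf M$ converges to $\mathbf M(\alpha)$.

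We count the errors of $G(i)$. For $i<b$, it omits at most $m$ elements of $\bar L$, since it includes $W_g$. It contains at most $a(i)$ elements of $L$, since (A1) fails. For $i\ge b$ there are three cases.

- If $a(i)=\infty$, then $W_{G(i)}=\bar L$.
- If $a(i)$ and $k$ are finite, then $(\bar L-Z)\cup Z_{a(i)}\subseteq W_{G(i)}\subseteq\bar L$. So there are at most $k\mathbin{\dot-}a(i)$ errors.
- If $a(i)$ is finite and $k=\infty$, then $a^{b,d}(i)=\infty$.

Thus the errors are bounded by $a^{b,d}$. The employer wins this play, so $(Y,G)$ keeps $P$ for $L$. The limit conjecture is therefore correct. ∎

CLAIM 2. *Some candidate is not refuted.*

*Proof.* Fix a grammar $j$ for $\bar L$. Call a script *clean* if its numerical examples lie in $L$ and each $G(i)$ has at most $a(i)$ errors. If $\alpha$ is finite and clean, then (A1) fails for large $t$. Suppose that (A2) holds for every such $\alpha$.

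The script $\alpha*\rho$ given by (A2) is again clean. Indeed, for finite $r$,
$$W_g\cup W_{p_r}=W_g\cup(\rho^0-Z)\cup Z_r\cup\bar L=\bar L\cup Z_r ,$$
which has at most $r$ errors. So every finite clean script has a clean extension on which $\mathbf M$ changes its conjecture.

Start with the empty script. Alternate such extensions with single rounds consisting of a challenge, the next entry of $T$, and the grammar $j$. The result is a clean infinite script with infinitely many challenges, whose examples form a text for $L$. Since the employer wins, $(Y,a)\in P$, and so $(Y,G)$ keeps $P$ for $L$. But $\mathbf M$ diverges on this input, a contradiction. ∎

This proves (a), and with it the inclusion from left to right in (b).

(b) Let $\mathbf M_D$ witness $\mathscr L\in\mathbf B^D$ for each $D\in\mathscr D(P)$. For each of the finitely many tolerances $D'\notin\mathscr D(P)$, fix a recursive winning strategy $S_{D'}$ for the programmer. We are given a text $T$ for some $L\in\mathscr L$ and a pair $(Y,G)$ that keeps $P$ for $L$. Let $e$ be its error sequence, and put
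$$f(i)=[\mathrm{card}(W_{G(i)}\cap L)]_n,\qquad f_t(i)=[\mathrm{card}(W_{G(i),t}\cap\mathrm{content}(T[t]))]_n .$$
Then $f_t(i)$ is nondecreasing in $t$ and eventually equals $f(i)$. Since $f\le e$, we have $(Y,f)\in P$.

For $b\ge1$ and $t\in N$, call $(b,t)$ *ripe* if $f_t(i)=f(i)$ for all $i<b$. Failure to be ripe is r.e. in the input. The following objects depend on $(b,t)$.

First, compute a grammar $g$ with
$$W_g=\bigcup\{W_{G(i)}\mid i<b,\ f_t(i)<\infty\}-\mathrm{content}(T[t]).$$
Next, run each $S_{D'}$ through rounds $0,\dots,b-1$ against the answers $(Y(i),f_t(i))$. Let $d_{D'}\in D'$ be the last pair it names, and compute
$$D=\{d\in Q_n\mid\text{there is no }D'\notin\mathscr D(P)\text{ with }d_{D'}\le d\}.$$

Call $a\in E_n^N$ *quiet* if it agrees with $f_t$ below $b$ and no $S_{D'}$, playing against $(Y,a)$, challenges in a round $\ge b$. Call a finite set $Z$ *excusable* if some quiet $a$ satisfies
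$$a(i)\ge\mathrm{card}(W_{G(i)}\cap Z)\quad\text{for all }i\ge b.\tag{3}$$
The quiet sequences satisfying (3) form a $\Pi^0_1$ class relative to the input. Since $E_n$ is finite, König's lemma shows that "$Z$ is not excusable" is r.e. in the input.

CLAIM 3. *If $D\neq\varnothing$, then $D\in\mathscr D(P)$. If $a$ is quiet, $d\in Q_n$, and $(Y,a^{b,d})\in P$, then $d\in D$.*

*Proof.* $D$ is downward closed. If it were a tolerance outside $\mathscr D(P)$, it would contain $d_D$, which its definition forbids.

For the second assertion, suppose that $d\ge d_{D'}$. Against $(Y,a)$, the last challenge of $S_{D'}$ names $d_{D'}$ in some round $b'<b$. The strategy wins, so $(Y,a^{b',d_{D'}})\notin P$. By (2) and downward closure, $(Y,a^{b,d})\notin P$. ∎

Put $X=\bar L-W_g$ and $m=[\mathrm{card}(X)]_n$. The machine does not need to know these.

CLAIM 4. *Let $(b,t)$ be ripe. Then $W_g\subseteq\bar L$, and every excusable $Z\subseteq X$ satisfies $(m,[\mathrm{card}(Z)]_{2n})\in D$.*

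*Proof.* If $i<b$ and $f(i)$ is finite, ripeness gives $W_{G(i)}\cap L\subseteq\mathrm{content}(T[t])$. Hence $W_g\subseteq\bar L$. Moreover, each such $W_{G(i)}$ omits all of $X$, so $e(i)\ge[m+f(i)]_n$. This inequality also holds when $f(i)=\infty$.

Let $a$ be quiet and satisfy (3). Put $k=[\mathrm{card}(Z)]_{2n}$ and $d=(m,k)$. Since $Z\subseteq X$, we have $d\in Q_n$. For $i\ge b$, the grammar $G(i)$ omits at least $\mathrm{card}(Z)\mathbin{\dot-}a(i)$ elements of $\bar L$. If $\mathrm{card}(Z)>2n$ and $a(i)$ is finite, this number exceeds $n$. So in every case $e(i)\ge[k\mathbin{\dot-}a(i)]_n$.

Thus $a^{b,d}\le e$, and $(Y,a^{b,d})\in P$. Claim 3 gives $d\in D$. ∎

The candidates are the tuples $(b,t,\sigma,t')$, where $\sigma=(\sigma^+,\sigma^-)$ is a pair of finite sequences of equal length, regarded as positive and negative data. If $D=\varnothing$, the candidate is refuted at once. Otherwise its conjecture is $\mathbf M_D(g,\sigma)$.

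A finite set $F$ is a *witness* against the candidate if some extension $\tau$ of $\sigma$ satisfies $\mathbf M_D(g,\tau)\ne\mathbf M_D(g,\sigma)$ and
$$\mathrm{content}(\tau^+)\subseteq L,\qquad \mathrm{content}(\tau^-)\subseteq\mathrm{content}(\sigma^-)\cup W_g\cup F .$$
The witnesses can be enumerated from the input. The candidate is refuted if one of the following holds.

(B1) $(b,t)$ is not ripe, or $\mathrm{content}(\sigma^+)\not\subseteq\mathrm{content}(T[t'])$, or $\mathrm{content}(\sigma^-)$ meets $L$.

(B2) There are witnesses $F_1,\dots,F_r$, with $r\ge0$, such that no excusable $Z\subseteq F_1\cup\dots\cup F_r$ meets every $F_i$.

Both conditions are r.e. in the input.

CLAIM 5. *The conjecture of an unrefuted candidate is a grammar for $L$.*

*Proof.* List the witnesses that are subsets of $X$. Since (B2) fails, for each $r$ some excusable $Z^{(r)}\subseteq X$ meets the first $r$ of them (all of them, if there are fewer). Let $k=\max_r[\mathrm{card}(Z^{(r)})]_{2n}$. By Claim 4, $(m,k)\in D$.

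Let $Z$ be the pointwise limit of a subsequence of the $Z^{(r)}$. Then $Z\subseteq X$ and $\mathrm{card}(Z)\le k$. Since witnesses are finite, $Z$ meets every witness contained in $X$.

Extend $\sigma^+$ to a text for $L$, and extend $\sigma^-$ to a text $U$ for $\mathrm{content}(\sigma^-)\cup(\bar L-Z)$. Then $(g,U)$ is a brief for $L$ within $(m,k)$, so $\mathbf M_D$ identifies $L$ on this input. A change of conjecture after $\sigma$ would yield a witness contained in $X-Z$, and there is none. ∎

CLAIM 6. *Some candidate is not refuted.*

*Proof.* Since $(Y,f)\in P$, each winning strategy $S_{D'}$ challenges only finitely often against $(Y,f)$. Choose $b\ge1$ beyond all these challenges, and choose $t$ so that $(b,t)$ is ripe. Then $f$ is quiet, and so every finite subset of $L$ is excusable.

Claim 4, applied to $Z=\varnothing$, gives $(m,0)\in D$. Thus $\mathbf M_D$, given $g$, converges on all pairs of texts for $L$ and $\bar L$. Let $\sigma$ be a locking sequence, and choose $t'$ so that (B1) fails.

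By the choice of $\sigma$, every witness meets $L$. So for any witnesses $F_1,\dots,F_r$, the excusable set $L\cap(F_1\cup\dots\cup F_r)$ meets them all. Hence (B2) fails too. ∎

Claims 5 and 6 give $\mathscr L\in P\text{-}\mathbf{TxtEx}$, which completes the proof. ∎

A promise of precision $0$ says only which grammars are right. For such promises the normal form is especially short.

COROLLARY 1. *The value of an effective promise of precision $0$ is $\mathbf{TxtEx}$, $\mathbf{InfEx}$, or $\mathbf{CTxtEx}$.*

*Proof.* $Q_0$ is the chain $(0,0)<(\infty,0)<(\infty,\infty)$. Apply Theorem 1 and (1). ∎

COROLLARY 2. (a) *Every finite-state promise $P$ is effective, and $\mathscr D(P)$ can be computed from an automaton for $P$.*

(b) *For every Borel promise $P$ there is an oracle $A$ such that the conclusions of Theorem 1(b) and, for precision $0$, of Corollary 1 hold for $P$ relative to every oracle that computes $A$.*

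*Proof.* (a) Büchi and Landweber [BL69] proved that in a game over finite alphabets with an $\omega$-regular winning set, one player has a finite-state winning strategy, and the winner can be computed. The winning set of $\Gamma(P,D)$ is definable from $P$ in the monadic second-order logic of $(N,<)$. It is therefore effectively $\omega$-regular.

(b) Games over countable alphabets with Borel winning sets are determined [Mar75]. Let $A$ compute a winning strategy in each of the finitely many games. The proofs above relativize, with machines, grammars, and recursiveness of languages all taken relative to the oracle. ∎

Some effectiveness hypothesis is needed. Suppose the employer promises only that $Y$ is the characteristic function of the halting problem. The value then contains the class of graphs of all recursive functions, so it is not $\mathbf{TxtEx}$. By the locking argument, it omits the class consisting of $N$ and all finite sets, so it does not include $\mathbf{InfEx}$.

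We next show that every normal form occurs.

THEOREM 2. *For every nonempty set $\mathscr D$ of tolerances of precision $n$, some finite-state promise of precision $n$ has value $\bigcap_{D\in\mathscr D}\mathbf B^D$.*

*Proof.* We first define a promise $P_D$ for a single tolerance $D$, with binary remarks. If $D=Q_n$, then $P_D$ allows everything. Otherwise the largest second coordinate $k^*$ in $D$ is finite, and we put $c=k^*\mathbin{\dot-}n$. Note two facts:

- $(x,x)\in D$ for all $x\le\min(k^*,n)$;
- if $c>0$, then $D={\downarrow}(\infty,k^*)$.

Let $(Y,e)\in P_D$ iff one of the following holds:

(i) $Y$ has infinitely many $1$'s, and $e(i)\le c$ for all $i$;

(ii) $Y$ has a last $1$, at position $l$, and some $(m',k')\in D$ has $e(0)\le m'$ and $e(l)\le k'\mathbin{\dot-}c$.

If $D'\subseteq D$, the employer wins $\Gamma(P_D,D')$ by always answering $a(i)=c$, with $Y(i)=1$ exactly in the rounds with a challenge. In (ii), use the last pair named if $c=0$, and use $(\infty,k^*)$ otherwise.

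Suppose instead that $d=(m,k)\in D'-D$. The programmer makes any challenge in round $0$ and names $d$ in round $1$. He names $d$ again after every round $i$ with $Y(i)=1$ and $a(i)>c$. If there are infinitely many challenges, then $(Y,a)\notin P_D$.

Otherwise let the last challenge be in round $b\ge1$, and suppose $(Y,e)\in P_D$ for $e=a^{b,d}$. We have $e(i)\ge m$ for $i<b$. If (i) holds, or (ii) holds with $l<b$, then $m\le\min(k^*,n)$, so $d\in D$. If (ii) holds with $l\ge b$, then $a(l)\le c$, and so
$$m\le m'\quad\text{and}\quad k\mathbin{\dot-}c\le k'\mathbin{\dot-}c .$$
This gives $d\le(m',k')$ when $c=0$ and $d\le(\infty,k^*)$ when $c>0$. Every case contradicts $d\notin D$, so the programmer wins.

Finally, let $P$ have the first remark also select some $D\in\mathscr D$, and promise $P_D$. The programmer can see this selection before choosing $d$. Hence $\mathscr D(P)$ consists of the tolerances contained in some member of $\mathscr D$. Theorem 1 and Corollary 2 now give the result. ∎

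Fulk's hierarchy is the diagonal $m=k$ of the classes $\mathbf B^{m,k}$. The two parameters in fact matter separately.

THEOREM 3. $\mathbf B^{m,k}\subseteq\mathbf B^{m',k'}$ *iff $m'\le m$ and $k'\le k$.*

*Proof.* Sufficiency is immediate.

Suppose $k<k'$. Cut $N$ into consecutive blocks of size $k+1$, and take the class consisting of $N$ and the complements of single blocks. Fulk shows that this class is not in $\mathbf{TxtEx}$ [Ful02, proof of Claim 4]. The empty brief is within $(m',k')$ for all its members, so it is not in $\mathbf B^{m',k'}$. It is in $\mathbf B^{m,k}$: conjecture $N$ until a negative example appears, and then remove that example's block.

Suppose $m<m'$. Cut $N$ into consecutive blocks $I_0,I_1,\dots$ of size $m+1$. For recursive $f\colon N\to\{0,1\}$, put $L_f=\bigcup_x I_{2x+f(x)}$. In a brief within $(m,k)$, the set $W_g$ meets exactly the blocks of $\overline{L_f}$. So a grammar for $L_f$ can be computed from $g$.

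Assume that $\mathbf M$ identifies all $L_f$ from briefs within $(m+1,0)$. We use the anomaly diagonalization of [CS83]. A binary string $\rho$ determines the status of the first $2|\rho|$ blocks. Let $\mathbf M(g,\rho)$ be the conjecture after these numbers have been presented in increasing order, each in the appropriate text, with $\#$ in the other.

By the recursion theorem, define $g$ in stages, starting with the empty string $\rho_0$. At stage $s$, let $x=|\rho_s|$ and do the following for $l=0,1,\dots$. Enumerate into $W_g$ the blocks $I_{2y+1}$ with $x<y\le x+l$. Then test whether $\mathbf M(g,\rho_sv0^l)\ne\mathbf M(g,\rho_s)$ for some $v\in\{0,1\}$. If so, enumerate $I_{2x+1-v}$, set $\rho_{s+1}=\rho_sv0^l$, and end the stage.

If all stages end, the $\rho_s$ converge to a recursive $f$ with $W_g=\overline{L_f}$, and $\mathbf M$ diverges. If stage $s$ never ends, then $g$ belongs to a brief within $(m+1,0)$ for both $f=\rho_s00^\infty$ and $f=\rho_s10^\infty$. On both, $\mathbf M$ outputs $\mathbf M(g,\rho_s)$ infinitely often, so it fails on one of them. ∎

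On indexed families, however, no effective promise leads outside Fulk's hierarchy.

THEOREM 4. *Let $P$ be effective, and let $k$ be the largest second coordinate of a pair in a member of $\mathscr D(P)$. If $k=\infty$, the value of $P$ is $\mathbf{TxtEx}$. Otherwise $P\text{-}\mathbf{TxtEx}$ and $\mathbf C^k\mathbf{TxtEx}$ contain the same indexed families.*

*Proof.* Theorem 1 gives $\mathbf B^{\infty,k}\subseteq P\text{-}\mathbf{TxtEx}\subseteq\mathbf B^{k,k}$. By (1), it remains to show that for finite $k$, every indexed family $\{L_0,L_1,\dots\}$ in $\mathbf C^k\mathbf{TxtEx}$ is in $\mathbf B^{\infty,k}$.

Let $\mathbf M_i$ be the $\mathbf C^k\mathbf{TxtEx}$ machine supplied constantly with a grammar for $\overline{L_i}$ computed from $i$. Given a text $T$ for $L$ and a brief $(g,U)$ within $(\infty,k)$, use candidates $(i,\sigma,t)$ with conjecture $\mathbf M_i(\sigma)$. Refute a candidate if any of the following holds:

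- $\mathrm{content}(\sigma)\not\subseteq\mathrm{content}(T[t])$;
- $L\not\subseteq L_i$, or $\mathrm{content}(U)$ meets $L_i$;
- $\mathbf M_i$ changes its conjecture on an extension of $\sigma$ by data from $L$.

For an unrefuted candidate, $L\subseteq L_i$ and $\mathrm{card}(L_i-L)\le k$. So $\mathbf M_i$ identifies $L$, and $\mathbf M_i(\sigma)$ is correct. An unrefuted candidate exists by the locking lemma, applied with $L_i=L$. ∎

We finish by evaluating some concrete promises. Here a grammar is *right* if it generates $\bar L$.

COROLLARY 3. (a) *The promise that the right grammars have lower density at least $\delta$, where $0\le\delta\le1$, has value $\mathbf{InfEx}$ if $\delta>1/2$ and $\mathbf{TxtEx}$ otherwise.*

(b) *Let $0\le s\le t\le r$ and $r\ge1$. Suppose that $r$ departments each supply a sequence of grammars. Some $t$ of the sequences are eventually always right, and $s$ of those converge. The value of this promise is*
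$$\mathbf{CTxtEx}\ \text{ if } r<s+t,\qquad \mathbf{InfEx}\ \text{ if } s+t\le r<2t,\qquad \mathbf{TxtEx}\ \text{ if } 2t\le r .$$

(c) *Let $l\le n$. The promise that all grammars have at most $n$ errors, and almost all at most $l$, has value*
$$\bigcap_{c\le l}\mathbf B^{\,n-c,\ \min(n-c,\,l+c)} .$$
*On indexed families this is $\mathbf C^k\mathbf{TxtEx}$ with $k=\min(2l,\lfloor(n+l)/2\rfloor)$.*

*Proof.* Every value includes $\mathbf{TxtEx}$. We also use $\mathbf{InfEx}\subseteq\mathbf{CSTxtEx}$ [Ful02, Theorem 2]. The upper bounds in (a) and (b) come from Theorem 1(a).

(a) The employer wins $\Gamma(P,{\downarrow}(\infty,0))$ by always answering $0$. If $\delta\le1/2$, he wins $\Gamma(P,Q_0)$ by alternating $0$ and $\infty$. If $\delta>1/2$, the grammar for the majority vote of $G(0),\dots,G(i)$ is right for almost all $i$, so the value includes $\mathbf{CSTxtEx}$.

(b) Interleave the sequences, and let the remarks mark the turns at which a department issues a new grammar. First turns count as marked, and unmarked grammars are ignored.

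If $s+t\le r$, the employer wins $\Gamma(P,{\downarrow}(\infty,0))$ as follows. He always answers $0$. The first $s$ departments never mark again, and each other department marks at its first turn in or after each round with a challenge. With infinitely many challenges, all grammars are right and the first $s$ sequences converge. With finitely many, the other $r-s\ge t$ sequences converge to right grammars.

If $2t\le r$, he wins $\Gamma(P,Q_0)$ similarly. The first $t$ departments answer $0$ and never mark again. The others answer $\infty$ and mark as before.

If $r<2t$, the majority vote of the current grammars is eventually always right.

If $r<s+t$, find in the limit $s$ departments whose sequences converge. One of them is among the $t$, so one of their final grammars is right. Discard those that generate an element of $L$, and take the union of the rest. This converges to a right grammar, so the value includes $\mathbf{CTxtEx}$. The reverse inclusion holds because one convergent sequence can be copied $r$ times.

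(c) Let $d_c=(n-c,\min(n-c,l+c))$. For $c\le l$, the constant answer $c$ wins $\Gamma(P,{\downarrow}d_c)$.

Conversely, fix a winning strategy for the employer in $\Gamma(P,D)$. Let $m^*$ and $k^*$ be the largest first and second coordinates in $D$. Every answer satisfies $m^*+a(i)\le n$, since the programmer could next name a pair with first coordinate $m^*$ and then pass forever. In particular $k^*\le m^*\le n$.

Put $c=k^*\mathbin{\dot-}l$. Let the programmer name a pair with second coordinate $k^*$ in round $0$ and after every answer $\ge c$. There must be infinitely many such answers, since otherwise $k^*\mathbin{\dot-}a(i)>l$ for almost all $i$. Hence $c\le l$ and $m^*+c\le n$, which gives $D\subseteq{\downarrow}d_c$. Theorems 1 and 4 now yield both assertions. ∎

The case $r=2$, $s=t=1$ of (b) deserves a remark. Two fixed grammars, one of them right, are as good as one right grammar. Yet two sequences, one of which converges to a right grammar, are worth nothing. The case $r=t=1$, $s=0$ shows that the inclusion in Theorem 2 of [Ful02] is an equality.

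## 4. CONCLUSIONS

We have determined the values of all finite-state promises about the errors in a sequence of grammars for the complement. They are exactly the intersections of the classes $\mathbf B^D$ over nonempty sets of tolerances of a common precision. Each precision therefore allows only finitely many values, and precision $0$ allows three. On indexed families, the values are just $\mathbf{TxtEx}$ and the levels of Fulk's hierarchy.

We have not determined when two different intersections coincide, beyond Theorem 3. Nor have we treated behaviorally correct identification, or promises that distinguish all finite numbers of errors at once. For the latter there are infinitely many games, and Claim 6 no longer applies as it stands.

## REFERENCES

[BB75] L. Blum and M. Blum, Toward a mathematical theory of inductive inference, *Inform. and Control* **28** (1975), 125–155.

[BCJ95] G. Baliga, J. Case, and S. Jain, Language learning with some negative information, *J. Comput. System Sci.* **51** (1995), 273–285.

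[BJS97] G. Baliga, S. Jain, and A. Sharma, Learning from multiple sources of inaccurate data, *SIAM J. Comput.* **26** (1997), 961–990.

[BL69] J. R. Büchi and L. H. Landweber, Solving sequential conditions by finite-state strategies, *Trans. Amer. Math. Soc.* **138** (1969), 295–311.

[CKP26] M. Charikar, J. Kleinberg, and C. Pabbaraju, Language identification with succinct machine-independent traces, arXiv:2607.12443, 2026.

[CS83] J. Case and C. Smith, Comparison of identification criteria for machine inductive inference, *Theoret. Comput. Sci.* **25** (1983), 193–220.

[FJ96] M. Fulk and S. Jain, Learning in the presence of inaccurate information, *Theoret. Comput. Sci.* **161** (1996), 235–261.

[Ful02] M. Fulk, Inductive inference with additional information, *J. Comput. System Sci.* **64** (2002), 153–159.

[FW79] R. Freivalds and R. Wiehagen, Inductive inference with additional information, *Electron. Inform. Kybernetik* **15** (1979), 179–195.

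[Gol67] E. M. Gold, Language identification in the limit, *Inform. and Control* **10** (1967), 447–474.

[HR15] M. Hoyrup and C. Rojas, On the information carried by programs about the objects they compute, *in* "32nd International Symposium on Theoretical Aspects of Computer Science," LIPIcs, Vol. 30, pp. 447–459, 2015.

[JS91] S. Jain and A. Sharma, Learning in the presence of partial explanations, *Inform. and Comput.* **95** (1991), 162–191.

[JS93] S. Jain and A. Sharma, Learning with the knowledge of an upper bound on program size, *Inform. and Comput.* **102** (1993), 118–166.

[Kec95] A. S. Kechris, "Classical Descriptive Set Theory," Springer-Verlag, New York, 1995.

[Mar75] D. A. Martin, Borel determinacy, *Ann. of Math.* **102** (1975), 363–371.
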